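# Almost exponential runs of max-plus policy iteration on random matrices, under adversarial tie-breaking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the max-plus policy iteration algorithm of Cochet-Terrasson, Cohen, Gaubert, Mc Gettrick and Quadrat on full $n\times n$ matrices with independent uniform entries, where experiments indicate $O(\log n)$ iterations. The algorithm leaves free the initial policy and the arcs selected in a cycle time improvement. With probability tending to one, these choices can be made, knowing the matrix, so that the run has at least $\exp(n/\ln^{24}n)$ iterations; no run has more than $n^n$. If every choice goes to the first admissible arc of the input, some matrix-dependent ordering of the arcs still forces $\exp(\sqrt n/\ln^{13}n)$ iterations.

## I. Introduction

In the max-plus semiring, where $\max$ and $+$ play the roles of sum and product, the spectral problem for a matrix $A\in\mathbb R^{n\times n}$ asks for $\lambda\in\mathbb R$ and $x\in\mathbb R^n$ such that

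$$\max_{1\le j\le n}(A_{ij}+x_j)=\lambda+x_i,\qquad 1\le i\le n. \tag{1}$$

Cochet-Terrasson, Cohen, Gaubert, Mc Gettrick and Quadrat [3] solved (1) by a specialization of Howard's multichain policy iteration. They bounded the number $N_H$ of iterations by the number of policies, which is $n^n$ for a full matrix. They conjectured a polynomial bound, and their tests on full matrices with independent uniform entries suggested $N_H=O(\log n)$.

The worst case has since been studied on specially designed instances. Quadratic lower bounds were given in [8, 1]. Zhong and Ye [12] recently constructed sparse deterministic instances on which Howard's algorithm takes $\exp(\Omega(n))$ iterations. For randomly perturbed data, Christ and Yannakakis [2] obtained superpolynomial lower bounds, using designed graphs with stochastic transitions. In the other direction, Loff and Skomra [10] showed that a different policy iteration, which passes through discounted problems, has polynomial smoothed complexity on every deterministic instance.

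One could therefore hope that the bound of [3], which covers every execution of the algorithm, becomes polynomial once a small set of exceptional matrices is removed. We show that the opposite is true. In the random model used for the tests of [3], with probability tending to one, the longest execution has $\exp(n^{1-o(1)})$ iterations. Our exponent is smaller than that of [12] by a polylogarithmic factor, but neither the graph nor a single weight is ours to choose. We know of no earlier superpolynomial lower bound in this model.

What we do choose is what the algorithm leaves open: the initial policy, and the arc by which a node joins a circuit of better mean. A program will typically take the first suitable arc that it reads. For this deterministic implementation, we obtain $\exp(n^{1/2-o(1)})$ iterations by reordering the input.

The choices and the ordering depend on the matrix, so the results do not contradict the experiments of [3]. Nor do they apply to variants in which the arc is selected by comparing the values $A_{ij}+x_j$. They show that any explanation of the observed speed must use how these choices are made.

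Binary counters are the usual source of exponential runs [5]. Circuits that carry binary words and supersede one another appear in [12], and the evaluation of Boolean circuits by policy iteration appears in [6]. The new task here is to find such a mechanism inside a random matrix, and to keep the other arcs from interfering with it for an almost exponential time. We use three probabilistic and combinatorial results [7, 9, 11], which are stated in §V.

Section II recalls the algorithm and states the theorems. Section III describes a subgraph that a typical matrix contains. Section IV builds the long runs from this subgraph by deterministic arguments. Section V proves that the subgraph exists.

## II. What the free choices of the algorithm can cost

The entries of $A$, diagonal included, are independent and uniform on $[0,1]$. Arithmetic is exact, $n$ is large, and "with high probability" means with probability tending to one as $n\to\infty$.

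It is convenient to minimize the *costs*

$$c_{ij}=n(1-A_{ij}),$$

which are uniform on $[0,n]$. This change of variables does not affect the runs.

A *policy* $\pi$ selects an arc $i\to\pi(i)$ at each node $i$. Value determination computes the mean cost $\eta_i$ of the circuit that $\pi$ reaches from $i$, and a vector $x$ satisfying

$$x_i=c_{i\pi(i)}-\eta_i+x_{\pi(i)}. \tag{2}$$

The *basin* of $\pi$ is the set of nodes at which $\eta_i$ is smallest. For a full matrix, Algorithm IV.4 of [3] takes the following form.

ALGORITHM II.1 (POLICY ITERATION ON A FULL MATRIX). Start from any policy. At each iteration, perform a value determination, and then one of the following steps.

- **(a)** If some node is outside the basin, every such node selects any arc ending in the basin. The other nodes keep their arcs.
- **(b)** Otherwise, every node $i$ selects an arc minimizing $c_{ij}+x_j$, keeping its current arc if possible. If no arc changes, stop.

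These are steps 3a and 3b of [3, Algorithm IV.3]. In our runs, step (b) is only applied to policies with a single circuit. Then (2) determines $x$ up to an additive constant, so the normalization prescribed in [3] plays no role. Ties in step (b) will play no role either.

THEOREM II.2 (LONGEST RUN). *With high probability, there are an initial policy and choices in step (a), depending on $A$, for which Algorithm II.1 performs at least $\exp(n/\ln^{24}n)$ iterations.*

Together with [3, Theorem IV.5], this shows that the length $N_{\max}$ of the longest run satisfies, with high probability,

$$\frac{n}{\ln^{24}n}\le\ln N_{\max}\le n\ln n .$$

Suppose next that the input gives, for each node, a list of its $n$ outgoing arcs. The *first-arc implementation* starts from the first arc of every list. In step (a), it selects the first listed arc that ends in the basin.

THEOREM II.3 (WORST ORDERING). *With high probability, the lists can be ordered, depending on $A$, so that the first-arc implementation performs at least $\exp(\sqrt n/\ln^{13}n)$ iterations.*

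The first result also has a version for entries of finite precision.

COROLLARY II.4 (TRUNCATED ENTRIES). *With high probability, the following holds for every integer $b$ with $5\log_2n\le b\le n/\ln^{24}n$. If the entries of $A$ are truncated to $b$ binary digits, some run of Algorithm II.1 has at least $2^b/n^5$ iterations.*

## III. A system of wheels inside a typical matrix

The run will visit a family of subgraphs, called wheels, in cyclic order. Each wheel contains exponentially many circuits with almost equal means. Every two iterations, a slightly better circuit closes in the next wheel. Almost all nodes are left attached to the previous circuit, so that the following step (a) erases their progress.

We use the parameters

$$\ell=\lceil\ln n\rceil,\qquad \mu=\ell^5,\qquad M=\ell^{12},\qquad R=\ell^{16},\qquad \delta=\frac{\mu}{2\ell n^2+1}.$$

Let $m=2^d$ be the power of two with $n/\ell^{22}\le m<2n/\ell^{22}$, and put $D=(d+1)\ell-1$. An integer $k\in[2\ell^2,\ell^3]$ will be supplied by the matrix. Note that $D+4\le k$.

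An arc is *light* if its cost is at most $R$, and *heavy* otherwise. A cost in $[\mu/2,3\mu/2)$ can be written uniquely as

$$\mu+\delta(\alpha+\theta),\qquad \alpha\in\mathbb Z,\quad|\alpha|\le\ell n^2,\quad-\tfrac12\le\theta<\tfrac12 .$$

We call $\alpha$ the *colour* of the arc and $\theta$ its *offset*.

### A. Wheels

Take a complete binary tree with $m$ leaves, oriented towards its root. The root is the *hub*, and the leaves $j_1,\dots,j_m$ are the *junctions*. For $2\le i\le m$, add three parallel *rim* edges from $j_i$ to $j_{i-1}$, labelled $0$, $1$ and $\mathrm f$. Add a *closing* edge from the hub to $j_m$. Finally, replace each of these $5m-4$ edges by a path of $\ell$ arcs, called a *link*. The resulting graph is a *wheel*.

The nodes of the original tree are the *branch nodes*. The last inner node of a link labelled $\mathrm f$ is a *flag*. The *index* of the tree link leaving $j_i$ is $3n(i-1)$, and all other links have index zero. Every index is at most $n^2$.

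For a binary word $\omega=(\omega_2,\dots,\omega_m)$, the *track* $W(\omega)$ is obtained from a wheel $W$ by keeping only the rim link labelled $\omega_i$ out of each $j_i$. The track contains the circuit $C(\omega)$ that goes from the hub to $j_m$, along the rim to $j_1$, and back through the tree. Its length is $L=(m+d)\ell$, and all its links have index zero.

The *depth* of a node of a track is its distance to the hub, which is at most $D$. Each node other than the hub has exactly one *descending* arc, which decreases the depth by one. The remaining arcs of the track are the first arcs of its rim links and of its closing link. They end at depth $D$.

### B. The backbone and the relays

Take $2k$ disjoint wheels $W_s$ with hubs $h_s$, indexed by the *phases* $-k\le s<k$. The phase of an integer time $t\ge-k$ is $t$ if $t<0$, and $t\bmod k$ otherwise. For objects indexed by phases, a subscript $t$ stands for the phase of $t$.

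Add the *backbone* arcs $h_{t+1}\to h_t$ for all $t\ge-k$. They form a circuit of length $k$ and a path $h_0\to h_{-1}\to\dots\to h_{-k}$. Call the whole graph $G$, and its node set $V$. Then

$$|V|\le10km\ell\le 20n/\ell^{18},\qquad |V|R/n\le20/\ell^2 . \tag{3}$$

Once $G$ is placed in the graph of the matrix, we write the cost of the circuit $C_s(\omega)$ of $W_s$ as

$$L\mu+\delta S_s(\omega).$$

We say that a node $z\notin V$ *serves* a node $v$ if $c_{vz}\le M$ and all arcs from $V\setminus\{v\}$ to $z$ are heavy. In particular, if $z$ serves a node of $V$, it serves no other node. Finally, put

$$\varepsilon=\exp(-m/\ell^{3/2}),\qquad p=\lfloor\sqrt m/\ell\rfloor,\qquad\gamma=2^{-2p}.$$

PROPOSITION III.1 (TYPICAL STRUCTURE). *With high probability, for some $k\in[2\ell^2,\ell^3]$, there is a copy of $G$ with the following properties.*

- **(P1)** *Backbone arcs have costs in $[3M,4M]$. All arcs of each link are coloured, and their colours sum to its index. Every other arc with both ends in $V$, loops included, is heavy.*
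- **(P2)** *Every node has at most $2R$ light outgoing arcs. Some node $o\notin V$ has a heavy loop.*
- **(P3)** *For each phase $s$ there is a set $Z_s$ of nodes outside $V$, called relays. Each $z\in Z_s$ has exactly one light arc into $V$; this arc costs at most $M$ and ends at a junction of $W_s$. Each of the $n$ nodes is served by at least two members of $Z_s$. No circuit within $Z_s$ has mean at most $2\mu$.*
- **(P4)** *For each $s$ and each $\zeta\in[-1,1]$, some word $\omega$ satisfies $|S_s(\omega)-\zeta|\le\varepsilon$.*
- **(P5)** *For each $s$ there are words $\omega^s(\tau)$, $0\le\tau<2^p$, such that*
$$|S_s(\omega^s(\tau))+\gamma(s+k\tau)|\le\gamma/3 .$$
*Each letter of $\omega^s(\tau)$, as a function of $\tau$, is a constant or one of the binary digits of $\tau$.*

The proof is given in §V.

## IV. The long runs

Throughout this section the matrix satisfies Proposition III.1.

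### A. One round

Let $\omega^{(t)}$ be a word and $F_t$ a set of flags of $W_t$, for each time $t\ge-k$. Assume that

$$S_{t+1}(\omega^{(t+1)})<S_t(\omega^{(t)})\qquad\text{for }-k\le t<T. \tag{4}$$

The intended basin at time $t$ is

$$X_t=F_t\ \cup\ \bigcup_{a=0}^{D+2}\big\{v\in W_{t+a}(\omega^{(t+a)}):\ \operatorname{depth}(v)\le D+2-a\big\}.$$

Thus three consecutive tracks are complete, and the following ones are still growing. Define a policy $\sigma_t$ on $X_t$ as follows.

- The hub $h_t$ enters its closing link.
- For $a\ge1$, the hub $h_{t+a}$ selects $h_{t+a-1}$.
- In $W_t$ and $W_{t+1}$, the junctions $j_2,\dots,j_m$ enter the rim links of the track.
- Flags select their only arc in $G$.
- All other nodes select their descending arc.

The set $X_t$ is closed under $\sigma_t$, whose only circuit is $C_t(\omega^{(t)})$.

Any $D+4$ consecutive times have distinct phases. The only hub with two backbone arcs is $h_0$, and their heads $h_{-1}$ and $h_{k-1}$ are never both in $X_t$. Hence

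$$\begin{gathered}h_t\text{ has no backbone arc into }X_t,\\ h_{t+a}\text{ has exactly one, for }1\le a\le D+3.\end{gathered} \tag{5}$$

We say that the algorithm is in *state $t$* if its policy has basin $X_t$ and agrees with $\sigma_t$ there. The set of *protected* nodes is

$$P_t=X_{t+1}\cup(X_t\cap W_t).$$

A *screen* at time $t$ is a set $Y\subset Z_t$ such that every node outside $P_t$ is served by a member of $Y$, and every member of $Y$ serves a node outside $P_t$. The second condition implies that all arcs from $P_t$ to $Y$ are heavy.

LEMMA IV.1 (ONE ROUND). *Let the algorithm be in state $t<T$, and let $Y$ be a screen at time $t$. Suppose that in step (a) the members of $Y$ select their light arcs into $V$, and all other nodes outside $X_t$ select heavy arcs. Then the next iteration is a step (b), and it leads to state $t+1$.*

*Proof.* After step (a), the only circuit is $C=C_t(\omega^{(t)})$, so the next step is of type (b). The mean $\eta$ of $C$ satisfies $|\eta-\mu|\le\delta/2$.

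*Values.* Call $c_{ij}-\eta$ the *reduced cost* of an arc. For an arc of colour $\alpha$, it is within $\delta$ of $\alpha\delta$, and at most $\mu$ in absolute value. Consequently, a path of complete links with at most $n$ arcs satisfies

$$\big|\,\text{reduced cost}-\delta\cdot(\text{sum of the indices})\,\big|\le\delta n. \tag{6}$$

Normalize $x_{h_t}=0$. The policy leads from a node $v\in X_t$ to the hub $h$ of its wheel through part of a link and then through complete links, at most one of which has nonzero index. Therefore

$$|x_v-x_h|\le(\ell-1)\mu+\delta(n^2+n)\le\ell^6 .$$

Backbone arcs have reduced costs in $[3M-2\mu,4M]$. With $B=Y\cup(X_t\cap W_t)$, we obtain

$$\begin{aligned}|x_v|&\le1.1M&&\text{on }B,\\ 2.9M\le x_v&\le4kM&&\text{on }X_t\setminus W_t,\\ x_v&\ge R-M&&\text{elsewhere.}\end{aligned} \tag{7}$$

*Unprotected nodes.* A node $v\notin P_t$ has an arc to some $z\in Y$ with $c_{vz}+x_z\le2.1M$. Costs are nonnegative, so by (7) it selects an arc into $B$.

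*Protected nodes.* Every $v\in P_t$ has an arc of $G$ ending in $X_t$: its arc under $\sigma_{t+1}$ if $v\in X_{t+1}$, and its arc under $\sigma_t$ otherwise. For such an arc,

$$c_{vj}+x_j\le4(k+1)M<R-2M.$$

Any arc from $v$ that is not an arc of $G$ ending in $X_t$ is heavy or ends outside $X_t\cup Y$. It then has $c_{vj}+x_j\ge R-1.1M$. So $v$ selects the best arc of $G$ ending in $X_t$.

By (5) and the definition of $X_t$, there is only one such arc, except at the following nodes. At each of them we compare the quantities $c_{vj}-\eta+x_j$, writing $h$ for the hub of the wheel.

1. *A junction $j_i$, $i\ge2$, of $W_t$, $W_{t+1}$ or $W_{t+2}$.* By (6), the tree link gives at least $x_h+\delta(3n(i-1)-n)$. The rim link of the track gives at most $x_h+\delta(3n(i-2)+n)$. The rim link is selected.
2. *The hub $h_{t+2}$.* Its current backbone arc gives $x_h$. The junction $j_m$ of this wheel still uses its tree link, so the closing link gives at least $x_h+\delta(3n(m-1)-n)$. The backbone arc is kept.
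3. *The hub $h_{t+1}$.* Its backbone arc gives $x_h$. The closing link gives $x_h$ plus the reduced cost of $C_{t+1}(\omega^{(t+1)})$. This reduced cost equals $\delta\big(S_{t+1}(\omega^{(t+1)})-S_t(\omega^{(t)})\big)$, which is negative by (4). The closing link is selected.

Thus the new policy agrees with $\sigma_{t+1}$ on $X_{t+1}$, and with $\sigma_t$ on $X_t\cap W_t$.

*The new basin.* Every node outside $X_{t+1}$ now points into $B$, which is disjoint from $X_{t+1}$. It therefore reaches either $C$ or a circuit within $Y$. Every selected arc satisfies $c_{ij}-\eta+x_j\le x_i$, so a circuit within $Y$ would have mean at most $\eta\le2\mu$. This is excluded by (P3). Hence all nodes outside $X_{t+1}$ reach $C$. By (4), the new basin is $X_{t+1}$. □

The policy

$$\pi_1(v)=\begin{cases}\sigma_{-k}(v)&\text{if }v\in X_{-k},\\ o&\text{otherwise}\end{cases} \tag{8}$$

puts the algorithm in state $-k$, because the loop at $o$ is heavy. Also, $|X_t|\ge m>2R$, so by (P2) every node has a heavy arc into $X_t$.

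### B. Free choices

*Proof of Theorem II.2.* Take $F_t=\emptyset$ and $T=\lfloor1/(3\varepsilon)\rfloor-k$. By (P4), choose the words so that

$$|S_t(\omega^{(t)})+3\varepsilon(t+k)|\le\varepsilon\qquad(-k\le t\le T),$$

and arbitrarily for $t>T$. Then (4) holds.

At each time, a screen is obtained by taking, for every unprotected node, one relay of $Z_t$ that serves it. Starting from (8), Lemma IV.1 gives $\lfloor1/(3\varepsilon)\rfloor$ rounds. Since $1/\varepsilon\ge\exp(n/\ell^{23.5})$, the theorem follows. □

*Proof of Corollary II.4.* Repeat the last proof with $\varepsilon$ replaced by $\varepsilon'=n^42^{-b}\ge\varepsilon$. The costs of consecutive circuits then differ by at least $\delta\varepsilon'>n^22^{-b}$. Truncation raises each cost by less than $n2^{-b}\le n^{-4}$, so the circuit costs remain strictly decreasing.

The other comparisons of arcs in Lemma IV.1 have a margin of at least $\delta n>1/n$, while the quantities compared change by $O(n^{-3})$. Circuits within $Y$ are still excluded, since costs have only increased and still $\eta\le2\mu$. We obtain $\lfloor2^b/(3n^4)\rfloor\ge2^b/n^5$ rounds. □

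### C. Choices fixed by the order of the arcs

For Theorem II.3, the algorithm must produce its own screens. We store a counter in the flags and let the relays read it.

*Proof of Theorem II.3.* Put $\tau(t)=\max(0,\lfloor t/k\rfloor)$, so that $t=s+k\tau(t)$ when $t$ has phase $s$. Set

$$\omega^{(t)}=\omega^s\big(\tau(t)\bmod2^p\big),\qquad T=k2^p-1 .$$

By (P5), condition (4) holds.

*The counter.* Consider three registers $y,y',e$, with bits indexed by $0\le i<p$, all zero at time $-k$. From time $t$ to time $t+1$ they are updated according to $r=t\bmod k\in\{0,\dots,k-1\}$. Updates are simultaneous, and bits not mentioned are unchanged.

- If $r=0$, set $e_i\leftarrow y'_i$.
- If $1\le r\le k-2$, set $e_i\leftarrow e_i\wedge e_{i-2^{r-1}}$ for $i\ge2^{r-1}$.
- If $r=k-1$, set $y_i\leftarrow y'_i$, $\ y'_0\leftarrow\neg y'_0$, and $y'_i\leftarrow y'_i\ \mathrm{xor}\ e_{i-1}$ for $i\ge1$.

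Since $2^{k-2}\ge p$, the last update finds $e_i=y'_0\wedge\dots\wedge y'_i$, and so it increments $y'$. At time $t$, therefore, $y=\tau(t)$ and $y'=\tau(t+k)$ modulo $2^p$.

In each wheel, assign $6p\le m-1$ flags to the $3p$ bits and their negations. Let $F_t$ consist of the flags of $W_t$ whose literals are true at time $t$. A *clause* of phase $s$ is a set $\Gamma$ of flags of $W_s$. It is *satisfied* at a time $t$ of that phase if it meets $F_t$.

We claim that each phase $s$ and node $v\in V$ can be given at most two clauses such that, at all times $t$ of phase $s$,

$$v\in P_t\iff\text{all these clauses are satisfied.} \tag{9}$$

There are four cases.

1. *$v$ is an assigned flag of $W_{t+1}$.* Each updated bit, and its negation, is a literal, or the conjunction, disjunction or exclusive or of two literals. Each of these is a conjunction of at most two clauses.
2. *$v$ is a flag of $W_t$.* Use the clause $\{v\}$.
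3. *Membership of $v$ depends on a letter of $\omega^{(t+a)}$, with $0\le a\le D+3$.* The number $\tau(t+a)$ equals $\tau(t)$ or $\tau(t+k)$, according to $s$ and $a$ alone. By (P5), membership is a constant or a single literal.
4. *Membership is constant.* Use no clause if $v$ is protected, and the empty clause otherwise.

Using (P3), assign each clause of $(s,v)$ to its own relay of $Z_s$ serving $v$. Assign the empty clause to every relay that serves a node outside $V$. No relay receives two clauses, because the sets $Z_s$ are disjoint and a relay serving a node of $V$ serves no other node. By (9), the set $Y_t$ of relays of $Z_t$ carrying an unsatisfied clause is a screen at time $t$.

*The lists.* The list of every node begins with its arc in (8). For a relay $z\in Z_s$ carrying a clause $\Gamma$, it continues with:

1. the arcs from $z$ to the backbone successors of $h_s$;
2. the arcs from $z$ to $\Gamma$;
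3. the light arc from $z$ into $V$.

The arcs in items 1 and 2 are heavy by (P3). Every list ends with the remaining heavy arcs, followed by the remaining light arcs.

Suppose that the algorithm is in state $t$, and let $v\notin X_t$. We check that the first arc of $v$ does not end in $X_t$. This is clear if it ends at $o$. Otherwise $v\in X_{-k}\cap W_s$ for some $s<0$. Such a node belongs to $X_{t'}$ for all $-k\le t'\le s$, so $t>s$. Its first arc ends in $W_s$ or $W_{s-1}$, and these wheels are never used after time $s$.

Now consider a relay $z\in Z_s$ carrying a clause $\Gamma$. It selects its light arc into $V$ exactly when three conditions hold: the head of that arc is in $X_t$, no backbone successor of $h_s$ is in $X_t$, and $\Gamma\cap X_t=\emptyset$. The first condition implies $h_s\in X_t$. By (5), the first two conditions together say that $t$ has phase $s$. So $z$ selects this arc exactly when $z\in Y_t$.

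All other nodes outside $X_t$ select heavy arcs. Lemma IV.1 therefore applies at every time $t<T$. The run has more than $2^p$ rounds, and $p\ge\sqrt n/\ell^{12}-1$. □

## V. Finding the wheels

### A. Three classical results and a conditioning lemma

A random $r$-element subset $H$ of a finite set $\Omega$ is *$\kappa$-spread* if $\Pr(S\subset H)\le\kappa^{-|S|}$ for all $S\subset\Omega$.

THEOREM V.1 (FRANKSTON, KAHN, NARAYANAN AND PARK [7]). *There is an absolute constant $K$ with the following property. Let $H$ be $\kappa$-spread, and mark the elements of $\Omega$ independently with probability at least $K\ln r/\kappa$. Then, with probability tending to one as $r\to\infty$, some set in the support of $H$ is entirely marked.*

The result is stated in [7] for a random set of prescribed size. Independent marks are covered by doubling $K$.

THEOREM V.2 (HAXELL [9]). *If the vertices of a graph of maximum degree $\Delta$ are partitioned into nonempty classes of size at least $2\Delta$, some independent set meets every class.*

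THEOREM V.3 (LUEKER [11], IN THE FORM OF [4, THEOREM 1]). *There is an absolute constant $K'$ with the following property. Let $0<\beta<1/3$, and take at least $K'\ln(1/\beta)$ independent uniform variables on $[-1,1]$. With probability at least $1-\beta$, every point of $[-1,1]$ is within $\beta$ of a subset sum.*

A *pattern* prescribes, for each arc in some set, a subinterval of $[0,R]$ in which its cost must lie.

LEMMA V.4 (FIRST PATTERN). *Fix a finite list of patterns, and condition on a given one being the first that occurs. Among the arcs that it does not mention, the set of light arcs is stochastically dominated by a set containing each arc independently with probability $R/n$.*

*Proof.* Take such an arc, and condition also on all other costs. Making the arc heavy can neither destroy the given pattern nor create an earlier one. Its cost is thus uniform on a set containing $(R,n]$, so it is light with probability at most $R/n$. Reveal the arcs one at a time. □

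### B. Proof of Proposition III.1

Split the nodes into sets $U_1,U_2$ of size $n_1=\lfloor n/3\rfloor$ and a remainder $U_3$. They will supply the branch nodes, the inner nodes of the links, and the relays, respectively.

By Chernoff's bound, with high probability every node has at most $2R$ light arcs in each direction, and at most $2R$ loops are light. With (3), this gives (P2).

**Step 1: the branch nodes.** An arc within $U_1$ has its cost in $[3M,3M+n/n_1]$ with probability $1/n_1$. Let $N$ count the circuits of such arcs whose lengths lie in $[2\ell^2,\ell^3]$. Then $\mathbb EN=(1+o(1))\ln(\ell/2)\to\infty$.

Given one circuit, any other circuit meeting it is determined by its $j\ge1$ excursions, that is, its subpaths having both ends, but no arc or inner node, on the first circuit. There are at most $\ell^9$ choices for the ends and length of an excursion. Summing its probability over the choices of inner nodes gives at most $1/n_1$. Hence

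$$\operatorname{Var}N\le\Big(1+\sum_{j\ge1}(\ell^9/n_1)^j\Big)\mathbb EN ,$$

and $N>0$ with high probability.

Also, with high probability, every node of $U_1$ has at least $M/4>2\ell^3$ arcs into $U_1$ with costs in $[3M,4M]$. A circuit of length $k$ can then be extended greedily to a backbone.

Take the first backbone, in a fixed order, with $k\in[2\ell^2,\ell^3]$ and costs in $[3M,4M]$. By Lemma V.4, the probability that some other arc between its hubs is light, loops included, is at most $4\ell^6R/n=o(1)$.

Choose the other branch nodes greedily in $U_1$, each with a heavy loop and with no light arc to or from the branch nodes already chosen. This excludes at most $(4R+1)|V|+2R=o(n)$ nodes, so it is possible. From now on we condition on the costs within $U_1$.

**Step 2: many copies of every link.** Let $G^+$ be obtained from $G$ by replacing each link by $q=\ell^2$ parallel copies. The total number $r$ of arcs in these copies tends to infinity, and $r\le10km\ell q\le20n/\ell^{16}$.

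A *placement* maps the inner nodes of the copies injectively into $U_2$, and gives their arcs colours that sum to the required index on each copy. We regard it as an $r$-element subset of the set $\Omega$ of pairs (arc, colour), where the arc lies within $U_1\cup U_2$ but not within $U_1$.

Choose a placement at random as follows. The injection is uniform. Independently, on each copy, the first $\ell-1$ colours are independent uniform integers of $[-n^2,n^2]$. The last colour is then determined, and has absolute value at most $\ell n^2$. Any $j\le\ell-1$ colours of a copy take prescribed values with probability at most $(2n^2)^{-j}$. Any $j$ inner nodes take prescribed positions with probability at most $(2/n_1)^j$.

To bound the spread, let $S$ be contained in some placement. Cut its arcs into maximal paths with no branch node in their interior. Each piece must be the image of a segment of a copy. Summing over the choices of these segments bounds the probability of containing $S$ by a product, with one factor for each piece. For a piece with $j$ arcs, the factor is as follows.

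- If neither end is a branch node, there are at most $n_1/2$ segments, each with $j+1$ inner nodes of the copy. The factor is at most $(4/n^3)^j$.
- If exactly one end is a branch node, there are at most $4q$ segments, each with $j$ such nodes. The factor is at most $4q(4/n^3)^j$.
- If both ends are branch nodes, then $j=\ell$. The factor is at most $4q(4/n^3)^{\ell-1}\le4q(4e^3/n^3)^\ell$, since $n\le e^\ell$.

The random placement is therefore $\kappa$-spread, with $\kappa=n^3/(400\ell^2)$.

Mark the elements of $\Omega$ independently with probability $\delta/n\ge\ell^4/(3n^3)$. This exceeds $K\ln r/\kappa=O(\ell^3/n^3)$. By Theorem V.1, with high probability some placement is entirely marked.

Given the first such placement in a fixed order, the other marks are conditioned on a decreasing event. Each still has probability at most $\delta/n$. The probability that some arc of this placement carries a second mark is therefore at most $r\mu/n=o(1)$.

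An arc carries the mark $\alpha$ and no other with probability at most $\delta/n$, which is the probability that its cost has colour $\alpha$. We can thus couple marks and costs, independently for different arcs, so that each singly marked arc has the marked colour. It follows that, with high probability, the costs realize some placement.

**Step 3: removing unwanted light arcs.** Forget the marks, and take the first placement realized by the costs. Call an arc *stray* if it is light, has both ends in $G^+$, and is not an arc of $G^+$. By Step 1, it has an end in $U_2$. Consider two kinds of counts:

- for a copy, the number of stray arcs meeting its inner nodes;
- for a link, the number of stray arcs, in either direction, between an inner node of one of its copies and a branch node or a node of that same copy.

Each count involves at most $2\ell q|V|$ possible arcs. By Lemma V.4 and (3), it is dominated by a binomial variable of mean at most $40q/\ell$. It reaches $q/4$ with probability at most $(160e/\ell)^{q/4}\le n^{-2}$. There are fewer than $n$ counts, so with high probability all are below $q/4$.

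Discard the copies that contribute to a count of the second kind. At least $3q/4$ copies of each link remain. Declare two remaining copies adjacent if a stray arc joins their inner nodes. This graph has maximum degree below $q/4$. Theorem V.2 selects one copy of each link with no two adjacent. The resulting copy of $G$ satisfies (P1).

**Step 4: the relays.** The choice of $G$ used only arcs within $U_1\cup U_2$. Let $Z_s$ consist of the nodes of $U_3$ that have exactly one light arc into $V$, this arc costing at most $M$ and ending at a junction of $W_s$. Nodes of $U_3$ belong to $Z_s$ independently, with probability

$$\rho=\frac{mM}{n}\Big(1-\frac Rn\Big)^{|V|-1}\in\big[\tfrac12\ell^{-10},\,2\ell^{-10}\big].$$

Fix $s$ and a node $v$. For $z\in U_3\setminus\{v\}$, the events "$z\in Z_s$ and $z$ serves $v$" depend on disjoint sets of arcs. Each has probability at least $\rho M/(2n)$. The number that occur is binomial with mean at least $\ell^2/13$, so it is below two with probability $e^{-\Omega(\ell^2)}$. A union bound covers all $2kn$ pairs $(s,v)$.

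The costs within $U_3$ are independent of $Z_s$. The expected number of circuits of length $j$ and mean at most $2\mu$ within $Z_s$ is thus at most

$$(n\rho)^j\,\frac{(2\mu j/n)^j}{j!}\le(2e\mu\rho)^j\le(4e/\ell^5)^j .$$

The sum over $j\ge1$ and over the $2k$ phases is $O(\ell^{-2})$. This proves (P3).

**Step 5: the circuit costs.** For arcs with an end in $U_2$, the choice of $G$ used only their colours and whether they are light. Conditionally on this information, the offsets on the links are independent and uniform.

Fix a phase $s$. All failure probabilities below are $o(1/k)$, so a union bound will cover the phases.

The colours on $C_s(\omega)$ sum to zero, so $S_s(\omega)$ is the sum of its offsets. Thus

$$S_s(\omega)=S_s(0)+\sum_{i=2}^m\omega_i\xi_i ,$$

where the $\xi_i$ are independent, each distributed as a sum of $2\ell$ independent uniform variables on $[-1/2,1/2]$. Hoeffding's inequality gives $|S_s(0)|\le m^{2/3}$.

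The density of $\xi_i$ is symmetric, unimodal and supported on $[-\ell,\ell]$, and $\Pr(|\xi_i|>1)\ge1/2$ for large $\ell$. The density is therefore at least $1/(4\ell)$ on $[-1,1]$. We may consequently sample $\xi_i$ by declaring $i$ *good* with probability $1/(2\ell)$, in which case $\xi_i$ is uniform on $[-1,1]$. By Chernoff's bound there are at least $m/(3\ell)$ good positions. Take three disjoint blocks of $g=\lfloor m/(9\ell)\rfloor$ of them.

In the first block, by Hoeffding's inequality, the positive terms and the negative terms each have a sum of absolute value at least $g/5>m^{2/3}+1$. Given $\zeta\in[-1,1]$, we can add terms of the appropriate sign to $S_s(0)$ until the result is within $1$ of $\zeta$. Theorem V.3, applied to the second block with $\beta=\varepsilon$, corrects the remaining error to within $\varepsilon$. It holds for all targets simultaneously, so the dependence between $S_s(0)$ and the $\xi_i$ is harmless. This proves (P4), using only the first two blocks.

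Split the third block into $p$ groups, numbered $0,\dots,p-1$, each of size at least $p\ell/10$. By Theorem V.3 with $\beta=2^{-3p}$, group $i$ contains a subset whose sum is within $2^{-3p}$ of $-\gamma k2^i$.

Define $\omega^s(\tau)$ as follows. Start from the word obtained above for $\zeta=-\gamma s$. On the chosen subset of group $i$, set the letters equal to the $i$-th binary digit of $\tau$. The total error is at most $\varepsilon+p2^{-3p}\le\gamma/3$. This proves (P5), and completes the proof of Proposition III.1. □

*Remark V.5.* Both constructions rely on step (a) being allowed to select heavy arcs. They say nothing about the rule that minimizes $c_{ij}+x_j$ over the basin, or about lists given in column order. We leave open the order of the average number of iterations under those rules.

## References

[1] A. Asadi, K. Chatterjee, and J. de Raaij. Lower bound on Howard policy iteration for deterministic Markov decision processes. arXiv:2506.12254, 2025.

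[2] M. Christ and M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. arXiv:2212.00083, 2022.

[3] J. Cochet-Terrasson, G. Cohen, S. Gaubert, M. Mc Gettrick, and J.-P. Quadrat. Numerical computation of spectral elements in max-plus algebra. In *IFAC Conference on System Structure and Control*, Nantes, 1998.

[4] A. da Cunha, F. d'Amore, F. Giroire, H. Lesfari, E. Natale, and L. Viennot. Revisiting the random subset sum problem. arXiv:2204.13929, 2022.

[5] J. Fearnley. Exponential lower bounds for policy iteration. In *ICALP*, 2010. arXiv:1003.3418.

[6] J. Fearnley and R. Savani. The complexity of the simplex method. In *STOC*, 2015.

[7] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194:475–495, 2021.

[8] T.D. Hansen and U. Zwick. Lower bounds for Howard's algorithm for finding minimum mean-cost cycles. In *ISAAC*, 2010.

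[9] P.E. Haxell. A note on vertex list colouring. *Combinatorics, Probability and Computing*, 10:345–347, 2001.

[10] B. Loff and M. Skomra. Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149, 2026.

[11] G.S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures and Algorithms*, 12:51–62, 1998.

[12] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147, 2026.
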